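# Sums of squares under iterated stereographic transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bender, Kozhasov, Tsigaridas and Zhu use a denominator-free stereographic transformation to make a polynomial coercive without affecting its nonnegativity. We ask whether repeating this transformation turns a positive polynomial into a sum of squares (SOS), and we answer the question for every choice of the successive poles. Outside Hilbert's cases, all positive definite forms eventually become SOS if and only if the angles $\alpha_k$ between consecutive poles satisfy $\sum_k\alpha_k^2=\infty$. Thus the original transformation fails, while two alternating poles suffice in any number of variables. This gives a Positivstellensatz in which one fixed quadratic substitution replaces the uniform denominator of Pólya and Reznick.

With three poles, $O(\log(nd\kappa))$ steps suffice for a form of degree $d$ in $n+1$ variables, where $\kappa$ is the ratio of its extreme values on the sphere. No sequence of poles improves on the logarithmic dependence on $\kappa$.

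**Keywords:** positive forms, sums of squares, stereographic transformation, Positivstellensatz, Fejér–Riesz theorem

**AMS subject classifications:** 14P99, 11E25, 42A05, 90C23

## 1 Introduction

A positive polynomial need not be a sum of squares, so a certificate of positivity has to modify it first. The usual modifications are to multiply by a denominator, to add a perturbation, or to reduce modulo an ideal. Bender, Kozhasov, Tsigaridas and Zhu [BKTZ25] combine the last two with a substitution, the *stereographic transformation*
$$\mathscr S(f)(X)=f^h(\|X\|^2-1,\,2X_1,\dots,2X_n),$$
where $f^h(x_0,\dots,x_n)$ is the homogenization of $f$. Its role in their work is to control the behavior of $f$ at infinity.

The transformation also sends sums of squares to sums of squares, and $\mathscr S(f)$ is nonnegative exactly when $f$ is. Hence testing whether $f,\mathscr S(f),\mathscr S^2(f),\dots$ are SOS gives a hierarchy of semidefinite tests for nonnegativity. Does every positive definite form pass one of them? The transformation depends on a pole, which may change at each step, and the answer depends on how it moves.

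> Iterated stereographic transformations make every positive definite form a sum of squares precisely when the squared angles between consecutive poles have a divergent sum.

**Prior works.** Hilbert [Hil88] showed that all nonnegative forms of even degree $d$ in $n+1\ge2$ variables are SOS exactly when $n=1$, $d=2$, or $(n,d)=(2,4)$. Extending work of Pólya [Pól28], Reznick [Rez95] proved that $\|x\|^{2r}F$ is SOS for positive definite $F$ and large $r$. Scheiderer [Sch12] replaced $\|x\|^2$ by any nonconstant positive definite form. Fang and Fawzi [FF21] improved the bound on $r$, and a further improvement was announced in [BG+26]. Effective results for additive perturbations appear in [BKTZ25, Sec. 7] and [KMS26].

The closest results on substitutions that we know concern $x_i\mapsto x_i^k$. For large $k$ it makes the forms arising from the arithmetic-geometric inequality SOS [Rez89, PR21]. To our knowledge, the iterates of $\mathscr S$ have not been studied.

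We borrow three ideas. The rescaling in Sec. 4 adapts Reznick's proof that no single denominator serves all forms [Rez05]. Integration against squared kernels is the method of [Rez95, FF21]. Truncating smooth or analytic SOS representations, as we do in Sec. 6, is a known technique; see [BR23, ZG26].

**Our contributions.** Our main result is the criterion $\sum\alpha_k^2=\infty$ (Thm. 3.3). Its necessity shows that the iterates of $\mathscr S$ itself fail. In fact, they fail on a dilate of every non-SOS polynomial with positive constant term (Thm. 4.2). Its sufficiency shows that exchanging two coordinates after each step repairs the failure. Namely, if
$$\Xi(x)=(2x_0x_1,\ x_0^2-x_1^2-\dots-x_n^2,\ 2x_0x_2,\dots,2x_0x_n),$$
then $F\circ\Xi^k$ is SOS for every positive definite form $F$ and all large $k$. For rational $F$ the squares can be taken rational (Cor. 3.4).

The mechanism is that moving the pole makes the composite map nearly one-dimensional at small scales, so that the Fejér–Riesz theorem applies locally. The difficulty is that gluing local representations raises the degree, and a denominator-free certificate has no degree to spare. We overcome this by splitting off one square that carries the terms of highest degree.

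For three poles we give a second, effective proof, and we show that its number of steps has the optimal order in $\kappa$ (Thm. 6.1).

**Organization.** Sec. 2 collects tools on the sphere, and Sec. 3 states the criterion. We prove necessity in Sec. 4 and sufficiency in Sec. 5. Sec. 6 bounds the number of steps.

**Notations.** Throughout, $n\ge2$ and $d=2m\ge2$. We write $\|\cdot\|$ for the Euclidean norm, $e_0,\dots,e_n$ for the standard basis of $\mathbb R^{n+1}$, and $\mathbb S^n$ for the unit sphere. The angle between the *lines* through $x$ and $y$ is $\angle(x,y)\in[0,\pi/2]$. On spheres and circles, integrals and the norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to the invariant probability measure unless another measure is displayed.

The restrictions to $\mathbb S^n$ of real polynomials of degree at most $M$ form the space $\mathcal P_M$. The cone of sums of squares of elements of $\mathcal P_M$ is $\Sigma_M$. Between forms, $\equiv$ means congruence modulo $\|x\|^2$. For positive definite $F$ we put $\kappa(F)=\max_{\mathbb S^n}F/\min_{\mathbb S^n}F$.

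## 2 Preliminaries

We use standard facts on trigonometric polynomials [Zyg59] and spherical harmonics [DX13].

### 2.1 Sums of squares on the sphere

The cone $\Sigma_M$ is closed, and $\Sigma_M\Sigma_L\subseteq\Sigma_{M+L}$. A form of degree $2M$ is SOS if and only if its restriction lies in $\Sigma_M$. To see this, split each squared polynomial into its even and odd parts. The cross terms cancel, and each part is the restriction of a form of degree $M$ or $M-1$. It remains to multiply the squares of the latter by $\|x\|^2$.

For $u\in\mathcal P_M$ and $c>0$, write $u\prec_M c$ if $c^2-u^2\in\Sigma_M$. Then
$$u\prec_M b,\ v\prec_L c\ \Rightarrow\ uv\prec_{M+L}bc,\qquad\quad u\prec_M b,\ v\prec_M c\ \Rightarrow\ bc\pm uv\in\Sigma_M.\tag{1}$$
These follow from the identities
$$b^2c^2-u^2v^2=c^2(b^2-u^2)+u^2(c^2-v^2),$$
$$2bc(bc\pm uv)=c^2(b^2-u^2)+b^2(c^2-v^2)+(cu\pm bv)^2.$$

We also need three classical theorems.

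* **Fejér–Riesz.** A nonnegative trigonometric polynomial of degree at most $2M$ equals $|H(z)|^2$ on $|z|=1$, for a polynomial $H$ of degree at most $2M$. Hence it is a sum of two squares of real trigonometric polynomials of degree at most $M$.
* **Markov–Lukács.** If $q\ge0$ on $[-1,1]$ and $\deg q\le2M$, then $q=q_1^2+(1-t^2)q_2^2$ with $\deg q_1\le M$ and $\deg q_2<M$. Hence $q(\langle b,x\rangle)\in\Sigma_M$ for $b\in\mathbb S^n$.
* **Kellogg** [Kel28]. If $G$ is a vector of real forms of degree $L$ with $\|G\|\le1$ on $\mathbb S^n$, then $\|\mathrm D^sG(x)\|\le L^s\|x\|^{L-s}$. This follows from the scalar case $s=1$ by pairing with unit vectors and iterating.

### 2.2 Absorbing small errors

Let $r\ge1$ be an integer. For $a,x\in\mathbb S^n$ at spherical distance $\theta$, define the Jackson kernel
$$\chi_a(x)=\Big(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\Big)^{2n}.$$
It lies in $\mathcal P_{nr}$. It is at most $\min\{1,(\pi/(r\theta))^{2n}\}$, and at least $(2/\pi)^{2n}$ when $\theta\le\pi/r$. The integrals $I_s=\int\chi_a(x)^s\,da$ do not depend on $x$. Polar coordinates give, for $R\ge1$,
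$$c_nr^{-n}\le I_4\le I_2\le C_nr^{-n},\qquad \int_{\|a-x\|>R/r}\chi_a(x)^2\,da\le \frac{C_n}{R}\,I_2.\tag{2}$$

**Lemma 2.1.** *Let $E\in\mathcal P_{2M}$.*

*(a) We have $c\pm E\in\Sigma_M$ for $c=2(2M+1)^n\|E\|_1$.*

*(b) We have $c\pm E\in\Sigma_{M+2nr}$ for $c=C_n'(1+M/r)^n\|E\|_\infty$, where $C_n'$ depends only on $n$.*

*Proof.* The reproducing kernel of $\mathcal P_{2M}$ is $K(\langle x,b\rangle)$, where $\deg K\le2M$ and $|K|\le K(1)=\dim\mathcal P_{2M}\le2(2M+1)^n$ on $[-1,1]$. By Markov–Lukács,
$$K(1)\|E\|_1\pm E(x)=\int|E(b)|\,\big(K(1)\pm\operatorname{sgn}(E(b))K(\langle x,b\rangle)\big)\,db\in\Sigma_M.$$
This proves (a).

Applying (a) to $\chi_a^2E$ gives $c_1\pm\chi_a^2E\in\Sigma_{M+nr}$, with $c_1=2(2M+2nr+1)^nI_2\|E\|_\infty$. Multiply by $\chi_a^2$ and integrate over $a$. We obtain $c_1I_2\pm I_4E\in\Sigma_{M+2nr}$, and (b) follows from (2). ∎

## 3 Stereographic transformations with moving poles

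**Definition 3.1 (Transformation with pole $p$).** For $p\in\mathbb S^n$, let
$$\Phi_p(x)=2\langle p,x\rangle x-\|x\|^2p.$$
The stereographic transformation of a form $F$ with pole $p$ is $F\circ\Phi_p$. For a sequence of poles $p_1,p_2,\dots$, put
$$\Psi_{j,k}=\Phi_{p_{j+1}}\circ\dots\circ\Phi_{p_k},\qquad\Psi_k=\Psi_{0,k},\qquad\alpha_k=\angle(p_k,p_{k+1}).$$

After $k$ steps, $F$ has become $F\circ\Psi_k$. The map $\Psi_k$ has degree $N=2^k$, a notation we keep throughout.

Since $\Phi_{e_0}(1,X)=(1-\|X\|^2,2X)$, a polynomial $f$ of even degree satisfies $(f^h\circ\Phi_{e_0})(1,X)=\mathscr S(f)(-X)$. The sign change commutes with $\Phi_{e_0}$. So, when $f(0)>0$, the constant sequence $p_k=e_0$ produces the iterates of $\mathscr S$ up to $X\mapsto-X$.

**Lemma 3.2.** *Let $p\in\mathbb S^n$.*

*(a) For a unit vector $u\perp p$, we have $\Phi_p(\cos\theta\,p+\sin\theta\,u)=\cos2\theta\,p+\sin2\theta\,u$. Thus $\|\Phi_p(x)\|=\|x\|^2$, and $\Phi_p$ maps $\mathbb S^n$ onto itself.*

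*(b) For orthonormal $x,v$, we have $\mathrm D\Phi_p(x)v=2\langle p,v\rangle x+2\langle p,x\rangle v$. The singular values of $\mathrm D\Phi_p(x)$ on $x^\perp$ are $2$ (once) and $2\cos\angle(x,p)$ ($n-1$ times).*

*(c) We have $\Psi_k\equiv(2\langle p_k,x\rangle)^{N/2}\,\Psi_{k-1}$. In particular, $\Psi_k\equiv c_k(x)\,x$ for a scalar form $c_k$.*

*Proof.* Parts (a) and (b) are direct computations. For (c), use $\Phi_p(x)\equiv2\langle p,x\rangle x$ and the homogeneity of $\Psi_{k-1}$. ∎

By (a), $F$ and $F\circ\Psi_k$ take the same values on the sphere. Once $F\circ\Psi_k$ is SOS, so are all later iterates.

**Theorem 3.3.** *Let $d\ge4$ be even with $(n,d)\ne(2,4)$, and fix a sequence of poles. The following are equivalent.*

1. *For every positive definite form $F$ of degree $d$ in $n+1$ variables, some $F\circ\Psi_k$ is a sum of squares of forms.*
2. $\sum_k\alpha_k^2=\infty$.

The proof occupies Secs. 4 and 5. The map in the introduction satisfies $\Xi^2=\Phi_{e_1}\circ\Phi_{e_0}$, so the theorem applies to it. The poles may even converge: if $p_k=e_0$ for even $k$ and $\angle(p_k,e_0)=k^{-s}$ for odd $k$, with $s>0$, then the hierarchy succeeds exactly when $s\le1/2$.

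**Corollary 3.4.** *In the setting of Thm. 3.3, assume $\sum\alpha_k^2=\infty$. A form $F$ of degree $d$ is positive definite if and only if some $F\circ\Psi_k$ has a positive definite Gram matrix. If $F$ and the poles are rational, this iterate is a sum of squares over $\mathbb Q$.*

*Proof.* If $F$ is positive definite, apply the theorem to $F-\varepsilon\|x\|^d$ for small $\varepsilon>0$, and note that $\|x\|^{dN}$ has a positive definite diagonal Gram matrix. The converse follows from Lem. 3.2(a). For rational data, rational Gram matrices are dense among all Gram matrices, so one of them is positive definite. ∎

## 4 The obstruction for slowly moving poles

Fix a polynomial $f\in\mathbb R[X_1,\dots,X_n]$ of degree $2m$ that is not SOS. For $0<\varepsilon\le1$, set
$$F_\varepsilon(x)=f^h(\varepsilon x_0,x_1,\dots,x_n),\qquad\text{so that}\qquad F_\varepsilon(1,X)=\varepsilon^{2m}f(X/\varepsilon).$$
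We show that a substitution cannot make $F_\varepsilon$ SOS if it expands *every* direction at a rate comparable to its degree.

**Proposition 4.1.** *There is $c=c(f)>0$ with the following property. Suppose that $a\in\mathbb S^n$ satisfies $\Psi_k(a)=\pm e_0$, and that all singular values of $\mathrm D\Psi_k(a)$ on $a^\perp$ are at least $\sigma N$, where $0<\sigma\le1$. Then $F_\varepsilon\circ\Psi_k$ is not SOS for $\varepsilon\le c\,\sigma^{m+1}$.*

*Proof.* All constants in this proof depend only on $f$. Suppose that $F_\varepsilon\circ\Psi_k=\|g\|^2$, where $g$ is a vector of forms of degree $mN$. Then $\|g\|=O(1)$ on the sphere.

For $u\in a^\perp$ with $\|u\|\le1$, put $x(u)=a+u/N$. Since $\|x(u)\|^{mN}\le e^m$, Kellogg's inequality shows that $g(x(u))$ and $\Psi_k(x(u))$ have derivatives $O(1)$ in $u$, up to order $m+1$.

Write $\Psi_k(x(u))=(\psi_0(u),\psi(u))$. On a ball of constant radius about $0$ we have $|\psi_0|\ge1/2$. There, $\eta=\psi/\psi_0$ and $\gamma=g(x(u))/\psi_0^m$ also have derivatives $O(1)$ up to order $m+1$, and
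$$\|\gamma(u)\|^2=\varepsilon^{2m}f(\eta(u)/\varepsilon).\tag{3}$$
Moreover $\eta(0)=0$, and $B=\mathrm D\eta(0)$ satisfies $\|B^{-1}\|\le1/\sigma$.

Assume that $t=\varepsilon/\sigma^{m+1}$ is small, and substitute $u=\varepsilon B^{-1}y$ with $\|y\|\le1$. Taylor's formula gives
$$\eta(u)/\varepsilon=y+O(t),\qquad\varepsilon^{-m}\gamma(u)=q(y)+O(t),$$
where $q$ is a vector of polynomials of degree at most $m$. By (3), $\|q\|^2=f+O(t)$ on the unit ball. The cone of SOS polynomials of degree at most $2m$ is closed and does not contain $f$, so $t$ is bounded below. ∎

**Theorem 4.2.** *(a) If $\sum\alpha_k^2<\infty$, then for all sufficiently small $\varepsilon$, none of the forms $F_\varepsilon\circ\Psi_k$ is SOS.*

*(b) For arbitrary poles, $F_\varepsilon\circ\Psi_k$ is not SOS when $\varepsilon\le c(f)\,2^{-k(m+1)/2}$.*

*Proof.* Put $a_0=e_0$. Let $a_j$ be the midpoint of the arc from $p_j$ to the nearer of $\pm a_{j-1}$. Then $\Phi_{p_j}(a_j)=\pm a_{j-1}$, and hence $\Psi_k(a_k)=\pm e_0$.

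The angles $\theta_j=\angle(a_j,p_j)$ satisfy $\theta_j\le\pi/4$ and $\theta_{j+1}\le(\theta_j+\alpha_j)/2$. By Lem. 3.2(b), Prop. 4.1 applies with
$$\sigma=\prod_{j\le k}\cos\theta_j\ge2^{-k/2}.$$
This proves (b).

Summing the inequalities $2\theta_{j+1}^2\le\theta_j^2+\alpha_j^2$ gives $\sum_{j\le k}\theta_j^2\le2\theta_1^2+\sum_j\alpha_j^2$. In case (a), therefore, $\sigma$ is bounded below independently of $k$. ∎

*Proof of Thm. 3.3, (1) ⇒ (2).* By Hilbert's theorem and the closedness of the SOS cone, we can choose $f$ so that $f^h$ is positive definite. Then every $F_\varepsilon$ is positive definite, and Thm. 4.2(a) applies. ∎

**Remark 4.3.** Definiteness cannot be dropped from Thm. 3.3. If $n\ge3$ and $f$ is the homogeneous Motzkin form in $X_1,X_2,X_3$, then $F_\varepsilon$ does not depend on $\varepsilon$. By Thm. 4.2(b), no sequence of poles makes it SOS.

## 5 Sums of squares from moving poles

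In this section we assume $\sum\alpha_k^2=\infty$. This condition passes to tails of the sequence, so every statement about $\Psi_k$ also applies to $\Psi_{j,k}$ with $j$ fixed.

### 5.1 Reduction to great circles

**Lemma 5.1.** *For every $a\in\mathbb S^n$, the second largest singular value of $\mathrm D\Psi_{j,k}(a)$ on $a^\perp$ is at most*
$$2^{k-j}\exp\Big(-\tfrac1{36}\sum_{j<i<k}\alpha_i^2\Big).$$

*Proof.* Put $x_k=a$, $x_{i-1}=\Phi_{p_i}(x_i)$ and $\theta_i=\angle(x_i,p_i)$. Lem. 3.2(a) gives $\angle(x_i,p_{i+1})\le2\theta_{i+1}$. Hence $\alpha_i\le\theta_i+2\theta_{i+1}$, and so $\sum_{j<i<k}\alpha_i^2\le9\sum_{j<i\le k}\theta_i^2$.

The product of the two largest singular values is submultiplicative. By Lem. 3.2(b), the square of the second one is therefore at most $\prod_{j<i\le k}4\cos\theta_i$. Now use $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$. ∎

**Proposition 5.2.** *Fix $\delta,\varepsilon\in(0,1)$ and $B\ge1$. For all large $k$, there are finitely many great circles $\Gamma_i$, sets $U_i\subseteq\mathbb S^n$, maps $\pi_i:U_i\to\Gamma_i$ and weights $w_i\in\Sigma_{\delta N}$ such that:*

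*(a) $\sum_iw_i=1$, and $\sum_{i:\,x\notin U_i}w_i(x)\le\varepsilon$ for every $x\in\mathbb S^n$;*

*(b) $\|\Psi_k(x)-\Psi_k(\pi_ix)\|\le\varepsilon$ for $x\in U_i$;*

*(c) every real trigonometric polynomial $u$ of degree $L\le BN$ on $\Gamma_i$ has an extension $\tilde u\in\mathcal P_L$ with $\|\tilde u\|_\infty\le\|u\|_\infty$ and $|\tilde u-u\circ\pi_i|\le\varepsilon\|u\|_\infty$ on $U_i$.*

*Proof.* Partition the sphere into finitely many Borel sets $\Omega_i$, each within distance $1/N$ of a point $a_i\in\mathbb S^n$. With $r=\lfloor\delta N/n\rfloor$, define
$$w_i=\frac1{I_2}\int_{\Omega_i}\chi_a^2\,da,\qquad U_i=\{x\in\mathbb S^n:\|x-a_i\|\le R/N\}.$$
By (2), property (a) holds for some $R$ that depends only on $n,\delta,\varepsilon$.

Fix $j$ with $2R^22^{-j}\le\varepsilon/2$. Put $\Theta=\Psi_{j,k}$ and $K=2^{k-j}$. Let $V_i$ be the plane spanned by $a_i$ and a most expanded direction of $\mathrm D\Theta(a_i)$ in $a_i^\perp$, and let $\Gamma_i=V_i\cap\mathbb S^n$. For $x\in U_i$, let $y$ be the orthogonal projection of $x$ to $V_i$, and set $\pi_ix=y/\|y\|$. Then
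$$\|x-y\|\le R/N,\qquad\|y-\pi_ix\|=1-\|y\|\le R^2/N^2.$$

The segment from $y$ to $x$ is orthogonal to $V_i$, lies in the unit ball, and stays within $R/N$ of $a_i$. Let $s$ be the second singular value of $\mathrm D\Theta(a_i)$ on $a_i^\perp$. Kellogg's inequality gives
$$\|\Theta(x)-\Theta(\pi_ix)\|\le\frac{sR}N+\frac{K^2R^2}{N^2}+\frac{KR^2}{N^2}.$$
Since $\Psi_k=\Psi_j\circ\Theta$ and $\Psi_j$ is $2^j$-Lipschitz on the unit ball,
$$\|\Psi_k(x)-\Psi_k(\pi_ix)\|\le Rs/K+2R^22^{-j}.$$
By Lem. 5.1, $s/K\to0$ uniformly as $k\to\infty$. This proves (b).

For (c), extend $u$ to a harmonic polynomial on $V_i$ and compose with the orthogonal projection. The maximum principle gives the first bound. On $U_i$, Cauchy–Schwarz gives
$$|\tilde u-u\circ\pi_i|\le\sum_{|l|\le L}|\hat u(l)|\,|l|\,\frac{R^2}{N^2}\le\frac{R^2L\sqrt{2L+1}}{N^2}\,\|u\|_\infty,$$
and the factor in front of $\|u\|_\infty$ is $O(N^{-1/2})$. ∎

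This already settles the case in which there is one degree to spare.

**Proposition 5.3.** *If $Q\in\mathcal P_{2M-1}$ is positive on $\mathbb S^n$, then $Q\circ\Psi_k\in\Sigma_{MN}$ for all large $k$.*

*Proof.* Let $\mu=\min Q$ and $L=MN-N/2$. The polynomial $Q_k=(Q-\mu)\circ\Psi_k$ is nonnegative and lies in $\mathcal P_{2L}$. Apply Prop. 5.2 with $\delta=1/8$, $B=M$ and a small $\varepsilon$. By Fejér–Riesz, $Q_k=u_i^2+v_i^2$ on $\Gamma_i$, with $u_i,v_i$ of degree at most $L$. Put
$$W=\sum_iw_i(\tilde u_i^2+\tilde v_i^2)\in\Sigma_{L+N/8},\qquad E=Q_k-W.$$
By properties (a)–(c) and the uniform continuity of $Q$, the norm $\|E\|_\infty$ has a bound that is independent of $k$ and tends to $0$ with $\varepsilon$.

Lem. 2.1(b) with $r=\lfloor N/(8n)\rfloor$ gives $c+E\in\Sigma_{L+3N/8}\subseteq\Sigma_{MN}$, where $c\le C(n,M)\|E\|_\infty$. For small $\varepsilon$ we have $c\le\mu$, and so $Q\circ\Psi_k=W+(\mu+E)\in\Sigma_{MN}$. ∎

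### 5.2 The terms of highest degree

We next show that only two coordinates of $\Psi_k$ matter modulo $\|x\|^2$. Smallness in the uniform norm would not be enough here, since Lem. 2.1(b) raises the degree.

**Lemma 5.4.** *Let $k\ge3$ and $\alpha=\alpha_{k-1}\ne0$. Let $e$ be a unit vector orthogonal to $p_{k-1}$ and $p_k$. There is a form $\omega$ of degree $N$ such that*
$$\omega\equiv\langle e,\Psi_k\rangle\qquad\text{and}\qquad\omega\prec_N\frac{16}{\sqrt N\,\sin\alpha}.$$

*Proof.* Put $p=p_k$, $q=p_{k-1}$ and $r=N/4$. Consider the linear map
$$Sx=\langle p,x\rangle q+\langle q,x\rangle p-\langle p,q\rangle x.$$
On the plane spanned by $p$ and $q$, it is the reflection that exchanges them. On the orthogonal complement, it is multiplication by $-\langle p,q\rangle$. Define the forms
$$y=\langle Sx,x\rangle,\qquad\rho=\|x\|^2\|Sx\|^2,\qquad t=\sum_j\binom r{2j}y^{r-2j}(y^2-\rho)^j.$$
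Then $2t\equiv(2y)^r\equiv(4\langle p,x\rangle\langle q,x\rangle)^r$.

Since $t=\operatorname{Re}\big(y+\mathrm i\sqrt{\rho-y^2}\big)^r$, the difference $\rho^r-t^2$ equals $\rho-y^2$ times the square of a form. Lagrange's identity shows that $\rho-y^2$ is SOS. Hence $\rho^r-t^2\in\Sigma_{2r}$.

Let $v=\langle e,x\rangle\sin\alpha$. On the sphere, the description of $S$ shows that $\rho$, $1-\rho$ and $1-\rho-v^2$ lie in $\Sigma_1$. Hence both
$$(1-\rho)\rho^r-v^2t^2=(1-\rho-v^2)\rho^r+v^2(\rho^r-t^2)$$
and
$$1-(r+1)(1-\rho)\rho^r=\rho^{r+1}+(1-\rho)^2\sum_{j=0}^{r-1}(j+1)\rho^j$$
lie in $\Sigma_{2r+1}$. It follows that $vt\prec_{2r+1}(r+1)^{-1/2}$.

Let $T$ be the Chebyshev polynomial $T_{r-1}(\langle p,x\rangle)$, homogenized with powers of $\|x\|^2$. Then $2T\equiv(2\langle p,x\rangle)^{r-1}$, and $T\prec_{r-1}1$ by Markov–Lukács. Also $\langle p,\Psi_{k-2}\rangle\prec_r1$, because $\|\Psi_{k-2}\|=1$ on the sphere. By (1), the form
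$$\omega=8\,\langle e,x\rangle\,t\,T\,\langle p,\Psi_{k-2}\rangle,$$
which has degree $4r=N$, satisfies the required bound.

Finally, Lem. 3.2(c) gives $\langle e,x\rangle\langle p,\Psi_{k-2}\rangle\equiv\langle p,x\rangle\langle e,\Psi_{k-2}\rangle$. Therefore
$$\omega\equiv(2\langle p,x\rangle)^{2r}(2\langle q,x\rangle)^r\langle e,\Psi_{k-2}\rangle\equiv\langle e,\Psi_k\rangle.\qquad∎$$

**Proposition 5.5.** *Let $F$ be a form of degree $2m$, and let $\varepsilon>0$. There exist $k$, $h\in\mathcal P_{mN}$ and $E\in\mathcal P_{2mN}$ such that*
$$\varepsilon\pm E\in\Sigma_{mN}\qquad\text{and}\qquad F\circ\Psi_k-E-h^2\in\mathcal P_{2mN-2}.$$

*Proof.* Since $\sum\alpha_k^2=\infty$, the numbers $2^k\sin^2\alpha_{k-1}$ are unbounded. So we may choose $k$ for which the bound $\beta$ in Lem. 5.4 is as small as we wish. Take orthonormal coordinates $y_0,\dots,y_n$ in which $p_{k-1}$ and $p_k$ span the plane $y_2=\dots=y_n=0$. Put $z=y_0+\mathrm iy_1$.

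Modulo $z\bar z$, the restriction of $F$ to this plane is $b^2z^{2m}+\bar b^2\bar z^{2m}$ for some $b\in\mathbb C$. Let $h_0=bz^m+\bar b\bar z^m$, which is a real form. Since $z\bar z\equiv-(y_2^2+\dots+y_n^2)$, we obtain
$$F\equiv h_0^2+\sum_\gamma c_\gamma y^\gamma,$$
where each monomial $y^\gamma$ has degree $2m$ and contains some $y_i$ with $i\ge2$. By compactness of the orthogonal group, $\sum|c_\gamma|\le C(F)$ independently of the coordinates.

Compose with $\Psi_k$, which preserves the congruence, and put $h=h_0\circ\Psi_k$. In each monomial, replace one factor $y_i\circ\Psi_k$ with $i\ge2$ by the form given by Lem. 5.4. Let $E$ be the resulting sum, so that $F\circ\Psi_k\equiv h^2+E$.

The other factors satisfy $y_j\circ\Psi_k\prec_N1$. Split the $2m$ factors of each term into two groups of $m$ and apply (1). This gives $C(F)\beta\pm E\in\Sigma_{mN}$. ∎

### 5.3 Fitting a square under a nonnegative polynomial

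We would like to subtract $h^2$ and apply Prop. 5.3, but the difference need not be positive. We therefore shrink $h$ without changing its terms of highest degree. To leave room for gluing, we must preserve a fixed *proportion* of its frequencies on each great circle.

**Lemma 5.6.** *For $\delta,\varepsilon\in(0,1]$ there is $\delta'\in(0,1)$ such that the following holds for all $M>1/\delta'$. Let $P,h$ be real trigonometric polynomials with*
$$0\le P\le1,\qquad|h|\le1,\qquad\deg h\le M,\qquad\deg(P-h^2)\le(2-\delta)M.$$
*Then $|h-l|\le\sqrt P+\varepsilon$ for some real trigonometric polynomial $l$ of degree at most $(1-\delta')M$.*

*Proof.* We work on the circle $|z|=1$, and all implied constants are absolute. Let $\tau\in(0,1)$ be small and $\Lambda\ge8$ large; both are chosen at the end in terms of $\delta$ and $\varepsilon$. Put
$$J=\lceil\tau^{-2}\rceil,\qquad\delta'=\Lambda^{-J-1},\qquad\nu=\lceil\delta'M\rceil,\qquad L=\lfloor M/2\rfloor\ge\nu.$$

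*Step 1: duality.* Let $\lambda$ be a real measure of total variation $1$ with $\hat\lambda(j)=0$ for $|j|\le M-\nu$. We will construct a continuous real function $u$ such that
$$|u|\le\sqrt P\qquad\text{and}\qquad\Big|\int(h-u)\,d\lambda\Big|\le\varepsilon.\tag{4}$$
This gives $\int h\,d\lambda\le\int(\sqrt P+\varepsilon)\,d|\lambda|$ for all such $\lambda$. The lemma then follows from the Hahn–Banach theorem, applied to the norm $\|v/(\sqrt P+\varepsilon)\|_\infty$ and the subspace of trigonometric polynomials of degree at most $M-\nu$.

Let $V$ be the de la Vallée Poussin kernel, with $\hat V(j)=1$ for $|j|\le L$, $\hat V(j)=0$ for $|j|\ge2L$, and $\|V\|_1\le3$. The Fourier coefficients of $V*(z^{-M}\lambda)$ are $\hat V(j)\hat\lambda(M+j)$, and they vanish for $j\le-\nu$. Thus
$$G=z^\nu\,\big(V*(z^{-M}\lambda)\big)$$
is a polynomial in $z$ with $\|G\|_1\le3$. For a real trigonometric polynomial $v$ of degree at most $M+L$,
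$$\int v\,d\lambda=2\operatorname{Re}\sum_{j>M-\nu}\hat v(-j)\hat\lambda(j)=2\operatorname{Re}\int z^{M-\nu}vG.\tag{5}$$

Write $P=|H|^2$ with $\deg H\le2M$. Define polynomials $H^*$ and $A$ by $H^*=z^{2M}\bar H$ and $A=z^Mh$ on the circle. Given a complex trigonometric polynomial $\psi$ of degree at most $L$ with $|\psi|\le1/2$, put $u=2\operatorname{Re}(z^{-M}\psi H)$. Then $|u|\le\sqrt P$, and (5) gives
$$\int(h-u)\,d\lambda=2\operatorname{Re}\int z^{-\nu}\big(AG-\psi\,HG-\bar\psi\,H^*G\big).\tag{6}$$

*Step 2: choice of a radius.* For a holomorphic function $Y$, write $Y_r(z)=Y(rz)$. Consider the radii $r_j=1-\Lambda^{J+1-j}/M$ for $0\le j\le J$.

By the Riesz factorization theorem, a polynomial $Y$ is a product of two functions in the Hardy space $H^2$, each of squared norm $\|Y\|_1$. For either factor $Z$, Parseval's identity gives $\sum_j\|Z_{r_{j+1}}-Z_{r_j}\|_2^2\le\|Z\|_2^2$. By Cauchy–Schwarz,
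$$\sum_{j<J}\|Y_{r_{j+1}}-Y_{r_j}\|_1^2\le4\|Y\|_1^2.$$
The polynomials $AG$, $HG$ and $H^*G$ have $L^1$ norm at most $3$. Hence there are consecutive radii $r=r_j$ and $r'=r_{j+1}$ such that
$$\|Y_{r'}-Y_r\|_1\le\sqrt{108/J}\le11\tau\qquad\text{for }Y\in\{AG,HG,H^*G\}.\tag{7}$$
With $t=1-r$, we have $1-r'=t/\Lambda$, $Mt\ge\Lambda$ and $\nu\le2/t$.

*Step 3: choice of $\psi$.* The polynomial $HH^*-A^2=z^{2M}(P-h^2)$ is bounded by $1$ on the disc and vanishes to order at least $\delta M$ at $0$. By the Schwarz lemma, $|H_rH^*_r-A_r^2|\le e^{-\delta\Lambda}$ on the circle, where $H^*_r$ means $(H^*)_r$. Define
$$\psi_0=\frac{A_r\overline{H_r}}{|A_r|^2+|H_r|^2+\tau^2}.$$
Then $|\psi_0|\le1/2$, and
$$\big|A_r-\psi_0H_r-\overline{\psi_0}H^*_r\big|=\frac{\big|\tau^2A_r+\overline{A_r}(A_r^2-H_rH^*_r)\big|}{|A_r|^2+|H_r|^2+\tau^2}\le\frac\tau2+\frac{e^{-\delta\Lambda}}{2\tau}.\tag{8}$$
By Cauchy's estimate, $A_r$ and $H_r$ are $1/t$-Lipschitz. Hence $\psi_0$ is $O(1/(\tau t))$-Lipschitz.

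A $K$-Lipschitz function bounded by $1$ is Hölder continuous with exponent $1/2$ and constant $\sqrt{2K}$. It therefore differs from its Fejér mean of order $L$ by $O(\sqrt{K/L})$, and from its Poisson mean at radius $r'$ by $O(\sqrt{K(1-r')})$.

Let $\psi$ be the Fejér mean of order $L$ of $\psi_0$. It inherits the bound $1/2$ and the Lipschitz constant, and $\|\psi-\psi_0\|_\infty=O((\tau\Lambda)^{-1/2})$.

*Step 4: the estimate.* The right side of (6) consists of three integrals $\int\phi Y$. In each, $Y$ is as in (7), and $\phi\in\{z^{-\nu},z^{-\nu}\psi,z^{-\nu}\bar\psi\}$ is bounded by $1$ and $O(1/(\tau t))$-Lipschitz.

The Poisson kernel is symmetric, so replacing $Y$ by $Y_{r'}$ amounts to replacing $\phi$ by its Poisson mean. This changes the integral by $O((\tau\Lambda)^{-1/2})$. By (7), replacing $Y_{r'}$ by $Y_r$ changes it by $O(\tau)$. We are left with
$$2\operatorname{Re}\int z^{-\nu}G_r\,(A_r-\psi H_r-\bar\psi H^*_r).$$
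Using (8), the bound on $\psi-\psi_0$, and $\|G_r\|_1\le3$, we conclude that
$$\Big|\int(h-u)\,d\lambda\Big|=O\big(\tau+(\tau\Lambda)^{-1/2}+\tau^{-1}e^{-\delta\Lambda}\big).$$
Choosing first $\tau$ and then $\Lambda$ yields (4). ∎

**Proposition 5.7.** *Let $h\in\mathcal P_M$, and let $P$ be nonnegative on $\mathbb S^n$ with $P-h^2\in\mathcal P_{2M-1}$. Given $\varepsilon>0$, for all large $k$ there is $g\in\mathcal P_{MN}$ such that*
$$g-h\circ\Psi_k\in\mathcal P_{MN-1}\qquad\text{and}\qquad g^2\le P\circ\Psi_k+\varepsilon\ \text{ on }\mathbb S^n.$$

*Proof.* After scaling, we may assume $P\le1$ and $|h|\le1$. Let $\varepsilon_1\in(0,1)$ be small, and let $\delta'$ be given by Lem. 5.6 for the pair $(1/M,\varepsilon_1)$. Apply Prop. 5.2 with parameters $\delta'/4$, $\varepsilon_1$ and $B=M$.

On each $\Gamma_i$, Lem. 5.6 provides $l_i$ of degree at most $(1-\delta')MN$ such that
$$|h\circ\Psi_k-l_i|\le\sqrt{P\circ\Psi_k}+\varepsilon_1\quad\text{on }\Gamma_i.$$
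In particular $\|l_i\|_\infty\le3$. Put $g=h\circ\Psi_k-\sum_iw_i\tilde l_i$. The subtracted sum has degree at most $(1-\delta')MN+\delta'N/2<MN$.

By properties (a)–(c) and the uniform continuity of $h$ and $\sqrt P$,
$$|g|\le\sum_iw_i\,|h\circ\Psi_k-\tilde l_i|\le\sqrt{P\circ\Psi_k}+o(1),$$
where the error tends to $0$ with $\varepsilon_1$, uniformly on the sphere and in $k$. ∎

### 5.4 Assembling the certificate

*Proof of Thm. 3.3, (2) ⇒ (1).* Let $\mu=\min_{\mathbb S^n}F>0$. Prop. 5.5 gives an index $j$ and polynomials $h,E$ such that, with $M=m2^j$,
$$\mu/4\pm E\in\Sigma_M,\qquad h\in\mathcal P_M,\qquad F\circ\Psi_j-E-h^2\in\mathcal P_{2M-2}.$$
In particular $|E|\le\mu/4$. So $P=F\circ\Psi_j-E-\mu/2$ is nonnegative, and $P-h^2\in\mathcal P_{2M-1}$.

Apply Prop. 5.7 to the poles after $p_j$, with $\varepsilon=\mu/8$. We obtain $k>j$ and $g\in\mathcal P_{m2^k}$ such that
$$Q=P\circ\Psi_{j,k}+\mu/4-g^2$$
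is positive. Both $(P-h^2)\circ\Psi_{j,k}$ and $(h\circ\Psi_{j,k})^2-g^2$ lie in $\mathcal P_{2m2^k-1}$, so $Q$ does too.

Prop. 5.3, applied to the poles after $p_k$, gives $l>k$ with $Q\circ\Psi_{k,l}\in\Sigma_{m2^l}$. Therefore
$$F\circ\Psi_l=(\mu/4+E)\circ\Psi_{j,l}+(g\circ\Psi_{k,l})^2+Q\circ\Psi_{k,l}\in\Sigma_{m2^l}.$$
The left side is a form of degree $2m2^l$. By Sec. 2.1, it is a sum of squares of forms. ∎

## 6 The number of steps

### 6.1 Three poles

With three independent poles, no direction is expanded at the maximal rate. This allows a direct argument, which does not use Sec. 5.

**Theorem 6.1.** *(a) Let the poles run cyclically through $e_0,e_1,e_2$. There is an absolute constant $C$ such that, for every positive definite form $F$ of degree $d$ in $n+1$ variables, $F\circ\Psi_k$ is SOS whenever*
$$k\ge C\log(nd\,\kappa(F)).$$

*(b) For $(n,d)$ as in Thm. 3.3, there are positive definite forms with arbitrarily large $\kappa$ that need at least $\frac{1}{m(m+1)}\log_2\kappa-O_{n,d}(1)$ steps, whatever the poles.*

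*Proof.* For (b), choose $f$ in Sec. 4 with $f^h$ positive definite. Then $\kappa(F_\varepsilon)$ is comparable to $\varepsilon^{-2m}$, and Thm. 4.2(b) gives the bound.

For (a), let $\Theta=\Phi_{e_0}\circ\Phi_{e_1}\circ\Phi_{e_2}$, and let $x,v$ be orthonormal. By Lem. 3.2(b), $\|\mathrm D\Phi_p(x)v\|\le2$, with equality only if $p\in\operatorname{span}(x,v)$. In that case $\Phi_p(x)$ and $\mathrm D\Phi_p(x)v$ span the same plane as $x$ and $v$. No plane contains $e_0,e_1,e_2$, so $\|\mathrm D\Theta(x)v\|<8$.

The complex sphere $\sum z_i^2=1$ is preserved by $\Theta$. Each of its points has the form $z=\cosh t\,x+\mathrm i\sinh t\,v$ with $x,v$ orthonormal and $t\ge0$; we call $t$ its *height*. We have $\operatorname{Im}\Theta(z)=t\,\mathrm D\Theta(x)v+O(t^2)$. By compactness, there are $\rho\in(1,8)$ and $t_0\in(0,1/8]$ such that $\Theta$ multiplies heights $t\le t_0$ by at most $\rho$. The computation takes place in $\operatorname{span}(x,v,e_0,e_1,e_2)$, which has dimension at most $5$, so these constants are absolute.

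Normalize $\max_{\mathbb S^n}F=1$, so that $\min_{\mathbb S^n}F=1/\kappa$. Bernstein's inequality on great circles and Taylor's formula give $|F(z)-F(x)|\le e^{dt}-1$. For $t\le t_0/(d\kappa)$, this is at most $1/(4\kappa)$. Hence
$$\varphi=\sqrt{F\circ\Theta^j-\tfrac1{2\kappa}}$$
is holomorphic and bounded by $1$ at heights below $\eta=t_0\rho^{-j}/(d\kappa)$.

The spherical harmonic component of degree $\ell$ of $\varphi$ is $\varphi_\ell(x)=\int Z_\ell(\langle x,b\rangle)\varphi(b)\,db$, where the zonal kernel satisfies $|Z_\ell|\le2(\ell+1)^n$. Write $b=\cos s\,x+\sin s\,v$, and average $\varphi(b)$ over unit vectors $v\perp x$. The average is even and $2\pi$-periodic in $s$, and it is holomorphic and bounded by $1$ for $|\operatorname{Im}s|<\eta$. So it equals $\sum_qc_q\cos qs$ with $|c_q|\le2e^{-\eta q}$.

The terms with $q<\ell$ are polynomials of degree less than $\ell$ in $b$, and do not contribute to $\varphi_\ell$. Thus $\|\varphi_\ell\|_\infty\le8(\ell+1)^ne^{-\eta\ell}/\eta$. With $M=m8^j$ and $g=\sum_{\ell\le M}\varphi_\ell\in\mathcal P_M$, we get
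$$\|\varphi-g\|_\infty\le\beta:=(C_1n/\eta)^{n+2}e^{-\eta M/2}$$
for an absolute constant $C_1$.

The difference $E=\varphi^2-g^2$ lies in $\mathcal P_{2M}$, and $\|E\|_\infty\le3\beta$ if $\beta\le1$. By Lem. 2.1(a),
$$F\circ\Theta^j=g^2+\Big(\frac1{2\kappa}+E\Big)\in\Sigma_M$$
as soon as $12\kappa(2M+1)^n\beta\le1$. Since $\kappa\le1/\eta$, it suffices that $\eta M\ge C_2\,n\log(nM/\eta)$ for an absolute constant $C_2$. The left side equals $t_0(8/\rho)^j/(2\kappa)$, and the right side is $O(n(j+\log(nd\kappa)))$. So the inequality holds once $j$ exceeds an absolute multiple of $\log(nd\kappa)$. ∎

### 6.2 Comparison with perturbations and denominators

Let $f$ be nonnegative of degree $2m$. The bound of [BKTZ25, Sec. 7] makes $f+\varepsilon(1+\|X\|^2)^t$ SOS for $t$ of order $1/\varepsilon$, and these polynomials do not tend to $f$. In Thm. 6.1 the exponent can stay at $t=m$. The form $f^h+\varepsilon\|x\|^{2m}$ tends to $f^h$, and it becomes SOS after $O(\log(nd(1+\|f^h\|_\infty/\varepsilon)))$ transformations.

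Reznick's theorem can be read as a statement about the iterates of $x\mapsto\|x\|^2x$, which is the identity on projective space. The maps $\Phi_p$, in contrast, have coordinates with no common factor, and their success depends on their dynamics on the sphere. The degree given by Thm. 6.1 is $(nd\kappa)^{O(1)}$. We do not claim that it improves on the degrees known for uniform denominators [FF21, BG+26]. For two alternating poles we have proved convergence but no explicit bound, and we do not know whether $O(\log\kappa)$ steps suffice there.
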